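# When Is an ℓ¹-Regularized Ranking Rule a Ranking?

Claude

*Autonomous unpublished manuscript*

Kernel ranking algorithms return a rule for comparing two objects, and such a rule need not order three objects consistently. This paper determines when it does. In dimension at least three, for every non-Gaussian scale mixture of Gaussian kernels and a wide class of inner product kernels, the following holds almost surely: a nonzero antisymmetric expansion over the sample pairs either uses a single pair, and then ranks by a linear score, or has cycles in every open set. For the Gaussian kernel, already in dimension two, the exceptions are the coefficient matrices of rank two. We also find the order of the probability of a cycle and its exact local asymptotics.

## 1. Introduction

Learning to rank is often reduced to learning which of two objects is better. The comparisons so obtained produce a ranked list only if they do not contradict one another, and bounds on the pairwise error do not guarantee this.

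We use the statistical model of [1]. Let $(X,Y)$ and $(X',Y')$ be independent and identically distributed in $\mathcal X\times\mathbb R$, with $\mathcal X\subset\mathbb R^d$. A ranking rule is an antisymmetric function $f:\mathcal X^2\to\mathbb R$. It prefers $x$ to $x'$ when $f(x,x')>0$, and its ranking error is

$$L(f)=\mathbb P\big(\operatorname{sign}(Y-Y')f(X,X')<0\big).$$

**Definition 1.** A triple $(x,x',x'')$ is a *cycle* of $f$ if $f(x,x')$, $f(x',x'')$, $f(x'',x)$ are all positive or all negative. The rule is *acyclic* on $U$ if $U^3$ contains no cycle. It is *ordered by a score* $s$ on $U$ if $\operatorname{sign}f(x,x')=\operatorname{sign}(s(x)-s(x'))$ on $U^2$. We write $\Gamma(f)$ for the probability that three independent copies of $X$ form a cycle.

Let $K$ be a Mercer kernel on $\mathcal X^2$ with $K((u,u'),(x,x'))=K((u',u),(x',x))$, and put $K_s=K(s,\cdot)$. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, define

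$$\mathcal H^{\rm as}_{K,z}=\Big\{f_\alpha=\sum_{i,j=1}^n\alpha_{ij}K_{(x_i,x_j)}\ \Big|\ \alpha_{ij}=-\alpha_{ji}\Big\}.$$

For a convex loss $\phi$ and $\lambda>0$, Chen and Wu [2] studied the rule $f_{z,\lambda}\in\mathcal H^{\rm as}_{K,z}$ whose coefficients minimize

$$\frac1{n(n-1)}\sum_{i\ne j}\phi\big(\operatorname{sign}(y_i-y_j)f_\alpha(x_i,x_j)\big)+\lambda\sum_{i,j}|\alpha_{ij}|.\tag{1}$$

We call a set $e=\{i,j\}$ with $i<j$ an *edge* and write $\alpha_e=\alpha_{ij}$. The edges with $\alpha_e\ne0$ are *active*, and they form the *support graph* of $\alpha$. The penalty in (1) is meant to keep this graph small.

Our goal is to decide which of these rules are rankings, even in the weak sense of being acyclic on some small open set. For the Laplace, Matérn, and inverse multiquadric kernels with $d\ge3$, the answer is that exactly one edge must be active. Hence the space $\mathcal H^{\rm as}_{K,z}$, of dimension $n(n-1)/2$, contains only $n(n-1)$ nontrivial rankings, all of them linear. The Gaussian kernel is the only exception in its radial family. The classification concerns the whole space, so it holds for every loss and every $\lambda$. By the representer theorem it also applies to rules regularized by the RKHS norm, such as those of [3].

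The kernel of Herbrich, Graepel, and Obermayer [4] produces differences of scores and is acyclic by construction. Pahikkala et al. [5], Waegeman et al. [6], and Chau, González, and Sejdinovic [7] showed that antisymmetrized product kernels can represent intransitive relations and approximate every continuous antisymmetric function. These are the closest results we know. They show that cycles are possible, whereas we determine when a finite expansion can avoid them.

Several ideas come from economics. The link between transitivity and the Frobenius integrability condition is classical [8–10]. So is the principle that nonintegrability permits paths of improvement in all directions [9, 11]. Fishburn [12] characterized transitive skew-symmetric bilinear preferences on convex sets by quotients of linear functionals. Our rank two criterion has the same form, but its hypothesis concerns only a small piece of a $d$-dimensional surface in an $n$-dimensional feature space. The statements of Theorems 4 and 6 parallel Arrow's theorem and Kalai's quantitative version of it [13], with edges in the role of voters.

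Section 2 states the results and decomposes the obstruction to transitivity into interactions between edges. Section 3 relates this obstruction to cycles. Section 4 shows that the interactions cannot cancel unless the kernel is Gaussian. The proofs are completed in Section 5.

## 2. Assumptions and Main Results

The following two assumptions are in force throughout.

**Assumption 2.** The set $\mathcal X$ is the closure of a bounded connected open set $\mathcal O\subset\mathbb R^d$. The points $x_1,\dots,x_n$, $n\ge2$, are independent copies of $X$, and $X$ has a Lebesgue density.

By an open set we mean a nonempty open subset of $\mathcal O$.

**Assumption 3.** The kernel is of one of three types.

- **(R)** $K(s,s')=k(|s-s'|^2)$ with $k(r)=\int e^{-ar}d\nu(a)$, where $\nu$ is a finite positive measure on $(0,\infty)$ whose support has at least two points.
- **(P)** $K(s,s')=k(\langle s,s'\rangle)$, where $k$ is a power series with nonnegative coefficients and radius of convergence greater than $r_0=2\max_{\mathcal X}|x|^2$. Moreover, $k'>0$ on $[-r_0,r_0]$, and $k$ solves no nontrivial homogeneous linear differential equation with constant coefficients.
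- **(G)** $K(s,s')=k(|s-s'|^2)$ with $k(r)=e^{-ar}$ for some $a>0$.

By Schoenberg's theorem [14], types (R) and (G) comprise all nonconstant radial kernels that are Mercer kernels in every dimension, up to an additive constant which cancels in $f_\alpha$. Type (P) includes $k(r)=(c-r)^{-p}$ with $c>r_0$ and $p>0$.

**Theorem 4.** *Let $d\ge3$ and let $K$ be of type (R) or (P). With probability one, the following are equivalent for every antisymmetric $\alpha\ne0$:*

*(i) $f_\alpha$ is acyclic on some open set;*

*(ii) exactly one edge is active;*

*(iii) $f_\alpha$ is ordered on $\mathcal X$ by $s(x)=\langle x_i-x_j,x\rangle$ for some $i\ne j$.*

Let $L_{\rm lin}$ be the infimum of the ranking errors of the rules $\langle v,x-x'\rangle$, $v\ne0$. Since $L(f)$ depends only on the sign of $f$, we obtain the following at once.

**Corollary 5.** *In the setting of Theorem 4, with probability one, every nonzero $f\in\mathcal H^{\rm as}_{K,z}$ with $L(f)<L_{\rm lin}$ has cycles in every open set.*

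For example, let $X$ be uniform on the unit ball and let $Y=|X|$. The symmetry $(X,X')\mapsto(-X,-X')$ gives $L_{\rm lin}=1/2$. The labels are noiseless, yet every nonzero rule in $\mathcal H^{\rm as}_{K,z}$ that beats coin tossing has cycles everywhere, however large $n$ is.

Theorem 4 has a quantitative form. Denote the share of the penalty not carried by the largest edge by

$$\delta(\alpha)=1-\frac{\max_e|\alpha_e|}{\sum_e|\alpha_e|}.$$

**Theorem 6.** *In the setting of Theorem 4, suppose that the density of $X$ is bounded, and is bounded away from zero on some ball. With probability one there are $c,C>0$, depending on the sample, the kernel, and the density, such that*

$$c\,\delta(\alpha)^2\le\Gamma(f_\alpha)\le C\,\delta(\alpha)^2\qquad\text{for all antisymmetric }\alpha\ne0.$$

The Gaussian kernel admits more rankings.

**Theorem 7.** *Let $d\ge2$ and let $K$ be of type (G). With probability one the following hold.*

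*(i) For every antisymmetric $\alpha\ne0$, the rule $f_\alpha$ is acyclic on some open set if and only if $\operatorname{rank}\alpha=2$.*

*(ii) Suppose that $\phi(t)=(1-t)^2$ and that the labels $y_i$ are distinct. For all but finitely many $\lambda>0$, a nonzero $f_{z,\lambda}$ is acyclic on some open set if and only if its support graph is a star or a triangle. If it is a star, $f_{z,\lambda}$ is ordered by a score on all of $\mathcal X$.*

To describe the remaining rules, we identify vectors with 1-forms and give forms their standard Euclidean norm. For a rule $f$ that is smooth near the diagonal, put

$$\theta_f(x)=\nabla_xf(x,x')\big|_{x'=x}.$$

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and set

$$c_d=\frac{3\,\omega_{d-1}^3}{4(d+1)^2\omega_d^3}\int_{-1}^1(1-t^2)^{(3d+1)/2}dt.$$

For instance, $c_3=9/616$.

**Theorem 8.** *Let $d\ge3$. With probability one the following holds for every $\alpha$ with at least two active edges, for types (R) and (P), or of rank at least four, for type (G). Write $f=f_\alpha$ and $\theta=\theta_f$. The set $N=\{x\in\mathcal O\mid(\theta\wedge d\theta)(x)=0\}$ is relatively closed and Lebesgue null. Moreover:*

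*(i) If $x\in\mathcal O\setminus N$, three independent uniform points of the ball $B(x,r)$ form a cycle with probability*

$$c_d\,\frac{|(\theta\wedge d\theta)(x)|^2}{|\theta(x)|^4}\,r^2+o(r^2),\qquad r\to0.\tag{2}$$

*(ii) If $U\subset\mathcal O\setminus N$ is open and connected, then for all $x,x'\in U$ there are $\xi_0=x,\xi_1,\dots,\xi_m=x'$ in $U$, $m\ge1$, with $f(\xi_{l+1},\xi_l)>0$ for all $l<m$.*

We note the limits of these results. The constants in Theorem 6 depend on the sample, and no rate in $n$ is claimed. For $d=1$, every rule is ordered by $\pm x$ near a point where $\theta_f\ne0$. Types (R) and (P) with $d=2$ are not settled here.

The proofs start from the rule of a single edge $e=\{i,j\}$, $i<j$. Put

$$A_e=K_{(x_i,x_j)}-K_{(x_j,x_i)},\qquad v_e=x_i-x_j,\qquad m_e=\tfrac12(x_i+x_j),$$

so that $f_\alpha=\sum_e\alpha_eA_e$. Almost surely all $v_e$ are nonzero. Let

$$\begin{aligned}\psi&=-2k',&q_e(x)&=2|x-m_e|^2+\tfrac12|v_e|^2&&\text{for (R), (G)},\\ \psi&=k',&q_e(x)&=2\langle m_e,x\rangle&&\text{for (P)}.\end{aligned}$$

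Write $A_e(x,x')=k(r_1)-k(r_2)$, with $r_1,r_2$ the arguments of the two kernel terms. Then $r_1-r_2$ equals $-2\langle v_e,x-x'\rangle$ for the radial types and $\langle v_e,x-x'\rangle$ for type (P). Hence

$$A_e(x,x')=\langle v_e,x-x'\rangle\,w_e(x,x'),\qquad w_e=\int_0^1\psi\big((1-t)r_1+tr_2\big)dt.\tag{3}$$

In the radial cases $r_1$ and $r_2$ never vanish together. Thus in all cases $w_e$ is symmetric, continuous, and positive on $\mathcal X^2$, and it is smooth near the diagonal. Its restriction to the diagonal is the real analytic function $\psi_e=\psi\circ q_e$. Consequently $\theta=\theta_{f_\alpha}$ is given by

$$\theta=\sum_e\alpha_e\psi_ev_e.\tag{4}$$

Since $d(\psi_ev_e)=\nabla\psi_e\wedge v_e$, we obtain

$$\theta\wedge d\theta=\sum_{\{e,e'\}}\alpha_e\alpha_{e'}\Theta_{ee'},\qquad \Theta_{ee'}=v_e\wedge v_{e'}\wedge(\psi_{e'}\nabla\psi_e-\psi_e\nabla\psi_{e'}).\tag{5}$$

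The sum is over unordered pairs of distinct edges. We call $\Theta_{ee'}=\Theta_{e'e}$ an *interaction term*.

## 3. Cycles near the Diagonal

We first count the cycles of a slightly perturbed linear rule.

**Lemma 9.** *Let $B\subset\mathbb R^d$ be a closed ball, let $u$ be a unit vector, and put $B_t=\{x\in B\mid\langle u,x\rangle=t\}$. Suppose that continuous functions $H_\varepsilon$ converge uniformly on $B^2$ to $H$ as $\varepsilon\downarrow0$ along a sequence. Let $V_\varepsilon$ be the volume of the set of cycles in $B^3$ of*

$$F_\varepsilon(x,x')=\langle u,x-x'\rangle+\varepsilon H_\varepsilon(x,x').$$

*Then, with $R=H(x,x')+H(x',x'')+H(x'',x)$,*

$$\lim\frac{V_\varepsilon}{\varepsilon^2}=\frac12\int_{\mathbb R}\int_{B_t^3}R^2\,dx\,dx'\,dx''\,dt.\tag{6}$$

*Proof.* Take $u$ as the first coordinate vector and substitute

$$x=(t,\xi),\qquad x'=(t-\varepsilon p,\xi'),\qquad x''=(t-\varepsilon p-\varepsilon q,\xi'').$$

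The Jacobian is $\varepsilon^2$. The triple is a cycle precisely when

$$p+H_\varepsilon(x,x'),\qquad q+H_\varepsilon(x',x''),\qquad -p-q+H_\varepsilon(x'',x)$$

have the same strict sign. In that case each is bounded in modulus by the modulus of their sum, so

$$|p|,|q|\le4\|H_\varepsilon\|_\infty.\tag{7}$$

Almost everywhere, the indicator of the set of cycles in $B^3$ converges to the indicator of the corresponding condition with $H$ evaluated at $(t,\xi),(t,\xi'),(t,\xi'')\in B$. For these three points fixed, the condition describes a triangle of area $R^2/2$ in the $(p,q)$-plane. Dominated convergence, justified by (7), gives (6). □

**Proposition 10.** *Let $f$ be antisymmetric and smooth near $(x,x)$, and let $\theta=\theta_f$ satisfy $\theta(x)\ne0$. Then (2) holds.*

*Proof.* The function $h\mapsto f(m+h/2,m-h/2)$ is odd, so it equals $\langle\theta(m),h\rangle+O(|h|^3)$, uniformly for $m$ near $x$. Let $M$ be the Jacobian matrix of $\theta$ at $x$. The rescaled rule $f(x+r\xi,x+r\xi')/(r|\theta(x)|)$ satisfies Lemma 9 on the unit ball, with

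$$\varepsilon=r,\qquad u=\frac{\theta(x)}{|\theta(x)|},\qquad H(\xi,\xi')=\frac{\langle M(\xi+\xi'),\xi-\xi'\rangle}{2|\theta(x)|}.$$

With $W=M-M^\top$ we have

$$2|\theta(x)|R=\langle W\xi',\xi\rangle+\langle W\xi'',\xi'\rangle+\langle W\xi,\xi''\rangle.$$

This expression is invariant under a common translation of the three points. On a slice $B_t$ we may therefore project the points onto $u^\perp$ and replace $W$ by its compression $W_0$ to $u^\perp$. Its Frobenius norm satisfies $\|W_0\|_F^2=2|\theta\wedge d\theta|^2/|\theta|^2$, evaluated at $x$.

The slice is a $(d-1)$-dimensional ball of radius $\varrho=\sqrt{1-t^2}$. A uniform point in its projection has mean zero and covariance $\varrho^2/(d+1)$ times the identity. For independent points the three summands above are uncorrelated, whence

$$\mathbb E\frac{R^2}2=\frac{3\varrho^4}{4(d+1)^2}\,\frac{|\theta\wedge d\theta|^2}{|\theta|^4}.$$

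Multiplying by $(\omega_{d-1}\varrho^{d-1}/\omega_d)^3$ and integrating over $t$ gives (2). □

The next proposition adapts the classical principle mentioned in Section 1 to finite chains. We use the Chow–Rashevskii theorem [15, Ch. 5]: if a family of smooth vector fields and their Lie brackets span every tangent space of a connected manifold, then any two points are joined by a finite concatenation of forward or backward trajectories of these fields.

**Proposition 11.** *Let $U$ be open and connected. Let $f$ be continuous and antisymmetric on $U^2$ and smooth near the diagonal. If $\theta_f\wedge d\theta_f$ vanishes nowhere on $U$, then the conclusion of Theorem 8(ii) holds.*

*Proof.* Write $\theta=\theta_f$ and fix $x\in U$. Let $\mathcal R$ be the set of endpoints of chains of strict improvements in $U$ starting at $x$, and let $\mathcal C$ be its closure in $U$. Both are nonempty because $\theta(x)\ne0$. By continuity,

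$$\xi\in\mathcal C,\quad\xi'\in U,\quad f(\xi',\xi)>0\quad\Longrightarrow\quad\xi'\in\mathcal R.\tag{8}$$

Let $V$ be a smooth vector field on $U$ with $\langle\theta,V\rangle=0$, and let $\varepsilon>0$. Along a compact piece of a trajectory $\gamma$ of $V+\varepsilon\theta$,

$$f(\gamma(t+h),\gamma(t))=h\varepsilon|\theta(\gamma(t))|^2+O(h^2).$$

A fine partition and (8) show that a forward trajectory starting in $\mathcal C$ stays in $\mathcal C$. Letting $\varepsilon\to0$, we see that $\mathcal C$ is invariant under the flow of $V$, and likewise of $-V$.

For two such fields, $\langle\theta,[V,V']\rangle=-d\theta(V,V')$. As $\theta\wedge d\theta\ne0$, this is nonzero at any given point for a suitable choice of $V,V'$. The Chow–Rashevskii theorem gives $\mathcal C=U$. Finally, for each $x'\in U$ there is $\xi\in U$ with $f(x',\xi)>0$, since $\theta(x')\ne0$. By (8), $x'\in\mathcal R$. □

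## 4. Interaction Terms

Define $\Lambda:\mathbb R^n\to\mathbb R^d$ by $\Lambda b=\sum_ib_ix_i$. If $\mathbf 1_e$ is the indicator vector of $e$, then $\Lambda\mathbf 1_e=2m_e$.

**Definition 12.** The sample is in *general position* if

(a) $\Lambda$ is injective on every subspace spanned by at most $\min\{d,3\}$ rational vectors;

(b) $\langle m_e-m_{e'},v_e\rangle\ne0$ for all distinct edges $e,e'$.

For a fixed subspace, (a) fails only where a Gram determinant vanishes, and this determinant is a nonzero polynomial in the sample. The expression in (b) is also a nonzero polynomial, as one sees by moving a vertex of $e'\setminus e$. There are countably many conditions, so general position holds with probability one. We assume it from now on.

Some such condition is necessary. If the sample points are collinear and all nonzero $\alpha_ev_e$ point the same way, then (3) shows that $f_\alpha$ is ordered by a linear score, however many edges are active.

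For type (R), an interaction term is a mixture of Gaussians and their gradients with varying centres and variances. Such a mixture does not in general determine its mixing measures; see [16] for related identifiability questions. The next lemma gives what we need when the centres lie in a thin set. Let

$$p_\tau(x)=(4\pi\tau)^{-d/2}e^{-|x|^2/(4\tau)}\quad(\tau>0),\qquad p_\tau=0\quad(\tau\le0).$$

We use the following case of the backward uniqueness theorem of Escauriaza, Seregin, and Šverák [17]. If $\Phi$ is smooth and bounded on $\{|x|\ge R\}\times[0,T]$, satisfies $\partial_t\Phi+\Delta\Phi=0$ there, and vanishes at $t=0$, then it vanishes on that whole set. No condition is imposed on $|x|=R$.

**Lemma 13.** *Let $S\subset\mathbb R^d$ be a compact null set with connected complement. Let $\mu_0$ be a real and $\mu_1$ an $\mathbb R^d$-valued Radon measure on $S\times(0,\infty)$, with $\int(1+\tau)^{-d/2}d(|\mu_0|+|\mu_1|)<\infty$. Suppose that*

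$$\int p_\tau(x-c)\,d\mu_0(c,\tau)+\int\langle\nabla p_\tau(x-c),d\mu_1(c,\tau)\rangle=0,\qquad x\notin S.\tag{9}$$

*Then for every $\zeta\in C_c^\infty(\mathbb R^d\times(0,\infty))$,*

$$\int\zeta\,d\mu_0=\int\langle\nabla_c\zeta,d\mu_1\rangle.\tag{10}$$

*Proof.* For $x\notin S$ and $t\ge0$, let $\Phi(x,t)$ be the left side of (9) with $p_{\tau-t}$ in place of $p_\tau$. When $|x-c|$ is bounded away from zero and $t$ is bounded, $p_{\tau-t}(x-c)$ is smooth in $(x,t)$, and it and each of its derivatives are $O((1+\tau)^{-d/2})$. Thus $\Phi$ is smooth and solves $\partial_t\Phi+\Delta\Phi=0$. It is bounded on $\{|x|\ge R\}\times[0,T]$ for large $R$ and every $T$, so it vanishes there by [17]. Solutions of this equation are real analytic in $x$, and $\mathbb R^d\setminus S$ is connected. Hence $\Phi(x,t)=0$ for all $x\notin S$ and $t>0$.

Put $g=(\partial_t-\Delta)\zeta$. Duhamel's formula gives

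$$\begin{aligned}\zeta(c,\tau)&=\iint p_{\tau-t}(x-c)\,g(x,t)\,dx\,dt,\\ \nabla_c\zeta(c,\tau)&=-\iint\nabla p_{\tau-t}(x-c)\,g(x,t)\,dx\,dt.\end{aligned}$$

The integrals of the absolute values are $O((1+\tau)^{-d/2})$. For bounded $\tau$ this follows from $\|p_s\|_1=1$ and $\|\nabla p_s\|_1=Cs^{-1/2}$, and for large $\tau$ from the supremum norms of $p_s$ and $\nabla p_s$. By Fubini's theorem, the difference of the two sides of (10) is $\iint\Phi g$, which is zero because $S$ is null. □

**Proposition 14.** *Let $d\ge3$ and let $K$ be of type (R) or (P). The interaction terms $\Theta_{ee'}$ are linearly independent on every open set.*

*Proof.* Suppose that

$$\sum_{\{e,e'\}}\beta_{ee'}\Theta_{ee'}=0\tag{11}$$

on an open set. Fix distinct edges $g,g'$. We show that $\beta_{gg'}=0$.

*Type (R).* The functions $\psi_e$ are analytic on $\mathbb R^d$, so (11) holds everywhere. Choose $u\perp m_g-m_{g'}$ with $v_g\wedge v_{g'}\wedge u\ne0$. Such a vector exists. Indeed, $v_g,v_{g'}$ are independent by (a), and if their span contained the hyperplane $(m_g-m_{g'})^\perp$, it would equal that hyperplane, contrary to (b).

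Choose a linear functional $\ell$ on 3-forms with $\ell(v_g\wedge v_{g'}\wedge u)=1$. Order each pair of edges, with $(g,g')$ in this order, and define $h_{ee'}\in\mathbb R^d$ by

$$\langle h_{ee'},\xi\rangle=\beta_{ee'}\,\ell(v_e\wedge v_{e'}\wedge\xi).$$

Then $\langle h_{gg'},u\rangle=\beta_{gg'}$, and (11) gives

$$\sum_{(e,e')}\langle h_{ee'},\psi_{e'}\nabla\psi_e-\psi_e\nabla\psi_{e'}\rangle=0.\tag{12}$$

Since $\psi(r)=\int2ae^{-ar}d\nu(a)$, we have

$$\psi_{e'}\nabla\psi_e-\psi_e\nabla\psi_{e'}=\iint16ab\,e^{-aq_e-bq_{e'}}\big[b(x-m_{e'})-a(x-m_e)\big]d\nu(a)d\nu(b).$$

Set

$$c=\frac{am_e+bm_{e'}}{a+b},\qquad\tau=\frac1{8(a+b)}.\tag{13}$$

Completing the square turns the integrand into

$$\rho_{ee'}(a,b)\Big[\frac{2ab}{a+b}(m_e-m_{e'})\,p_\tau(x-c)+2\tau(a-b)\nabla p_\tau(x-c)\Big],$$

where

$$\rho_{ee'}(a,b)=16ab(4\pi\tau)^{d/2}\exp\Big(-\frac{2ab}{a+b}|m_e-m_{e'}|^2-\frac{a|v_e|^2+b|v_{e'}|^2}2\Big)>0.$$

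Thus (12) has the form (9). Here $\mu_0$ and $\mu_1$ are the sums over $(e,e')$ of the images under (13) of, respectively,

$$\rho_{ee'}\frac{2ab}{a+b}\langle h_{ee'},m_e-m_{e'}\rangle\,d\nu(a)d\nu(b),\qquad \rho_{ee'}\,2\tau(a-b)\,h_{ee'}\,d\nu(a)d\nu(b).$$

After multiplication by $\tau^{-d/2}$ both densities are bounded, so the integrability hypothesis of Lemma 13 holds. The set $S$ is the union of the finitely many segments $[m_e,m_{e'}]$. It is null, and its complement is connected because $d\ge3$. Hence (10) holds.

Choose $a_0>b_0>0$ in the support of $\nu$. Let $(c_0,\tau_0)$ be their image under (13) for the pair $(g,g')$. Then $c_0=\kappa m_g+(1-\kappa)m_{g'}$ with $1/2<\kappa<1$. We claim that $c_0$ lies on none of the other segments.

Suppose that $c_0=\kappa'm_e+(1-\kappa')m_{e'}$, where we may assume $1/2\le\kappa'\le1$. Applying (a) to the span of $\mathbf 1_g-\mathbf 1_{e'}$, $\mathbf 1_{g'}-\mathbf 1_{e'}$, and $\mathbf 1_e-\mathbf 1_{e'}$, we get

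$$\kappa\mathbf 1_g+(1-\kappa)\mathbf 1_{g'}=\kappa'\mathbf 1_e+(1-\kappa')\mathbf 1_{e'}.$$

The entries in $(0,1)$ show that $\kappa'=\kappa$. The positions of the entries exceeding $1/2$ show that $e=g$, and then $e'=g'$. This proves the claim.

Take a smooth $\chi\ge0$ with $\chi(c_0,\tau_0)>0$ and with small compact support. We require that, on this support, $c$ avoids all the other segments and is closer to $m_g$ than to $m_{g'}$. Put $\zeta(c,\tau)=\chi(c,\tau)\langle c-m_g,u\rangle$. On $S\times(0,\infty)$ we have $\zeta=0$ and $\nabla_c\zeta=\chi u$. So (10) becomes

$$0=\beta_{gg'}\iint\chi(c,\tau)\,\rho_{gg'}(a,b)\,2\tau(a-b)\,d\nu(a)d\nu(b).$$

Wherever $\chi(c,\tau)>0$ we have $a>b$. The integrand is therefore nonnegative, and it is positive near $(a_0,b_0)$. Hence $\beta_{gg'}=0$.

*Type (P).* The indicator vectors of three distinct edges are linearly independent. Indeed, in a nontrivial relation each vertex involved would be covered at least twice, which leaves only a triangle, and the indicators of a triangle are independent. By (a), the midpoints of three distinct edges are independent too.

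For each $\{e,e'\}\ne\{g,g'\}$ we can therefore choose a direction orthogonal to $m_e$ and $m_{e'}$, but not to both $m_g$ and $m_{g'}$. Differentiation in this direction annihilates $\Theta_{ee'}$. On functions of $r=q_g(x)$ and $r'=q_{g'}(x)$, it acts as a nonzero linear combination of $\partial_r$ and $\partial_{r'}$.

Apply all these derivatives to (11). Only the term of $\{g,g'\}$ remains, and

$$\Theta_{gg'}=2\,v_g\wedge v_{g'}\wedge(m_g\partial_r-m_{g'}\partial_{r'})\big[\psi(r)\psi(r')\big].$$

By (a), $v_g\wedge v_{g'}\wedge m_g\ne0$. If $\beta_{gg'}\ne0$, a suitable component of the resulting identity gives a nonzero polynomial $\Pi$ such that

$$\Pi(\partial_r,\partial_{r'})\big[\psi(r)\psi(r')\big]=0$$

on an open rectangle. By Assumption 3 and analyticity, the functions $\psi,\psi',\psi'',\dots$ are linearly independent on every interval. The products $\psi^{(l)}(r)\psi^{(l')}(r')$ are then independent on the rectangle, a contradiction. □

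For the Gaussian kernel, some interactions vanish and others can cancel.

**Proposition 15.** *Let $d\ge3$, let $K$ be of type (G), and put $\theta=\theta_{f_\alpha}$. Then $\theta\wedge d\theta$ vanishes on an open set if and only if $\operatorname{rank}\alpha\le2$.*

*Proof.* Put $\varphi_i(x)=e^{-a|x-x_i|^2}$. Then $\psi_{\{i,j\}}=2a\varphi_i\varphi_j$ and

$$\Theta_{ee'}=4a\,\psi_e\psi_{e'}\,v_e\wedge v_{e'}\wedge(m_e-m_{e'}).$$

This is zero when the edges meet. For four distinct indices,

$$(x_i-x_j)\wedge(x_k-x_l)\wedge\tfrac12(x_i+x_j-x_k-x_l)=(x_j-x_i)\wedge(x_k-x_i)\wedge(x_l-x_i),$$

and the right side is alternating in $i,j,k,l$. For $I=\{i<j<k<l\}$ denote it by $V_I$, and put

$$\operatorname{Pf}_I(\alpha)=\alpha_{ij}\alpha_{kl}-\alpha_{ik}\alpha_{jl}+\alpha_{il}\alpha_{jk}.$$

Then (5) becomes

$$\theta\wedge d\theta=16a^3\sum_{|I|=4}\operatorname{Pf}_I(\alpha)\Big(\prod_{i\in I}\varphi_i\Big)V_I.$$

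By (a), each $V_I$ is nonzero and the sums $\sum_{i\in I}x_i$ are distinct. The products $\prod_{i\in I}\varphi_i$ are therefore linearly independent on every open set. So $\theta\wedge d\theta$ vanishes there exactly when all $\operatorname{Pf}_I(\alpha)$ vanish. For an antisymmetric matrix this is equivalent to $\operatorname{rank}\alpha\le2$. □

## 5. Proofs of the Main Results

*Proof of Theorem 8.* By (5) and Proposition 14, or by Proposition 15, the analytic form $\theta\wedge d\theta$ is not identically zero on the connected set $\mathcal O$. Its zero set is therefore relatively closed and null. Parts (i) and (ii) follow from Propositions 10 and 11. □

*Proof of Theorem 4.* Formula (3) shows that (ii) implies (iii), and (iii) plainly implies (i). If at least two edges are active, every open set contains a point outside $N$, and hence contains cycles by (2). Thus (i) implies (ii). □

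*Proof of Theorem 6.* If $\delta(\alpha)=0$, then $\Gamma(f_\alpha)=0$ by (3). Suppose that $\delta(\alpha)>0$. Both quantities are unchanged when $\alpha$ is multiplied by a nonzero scalar, so we may assume that a coefficient of largest modulus is $\alpha_e=1$. Then

$$f_\alpha=A_e+\varepsilon f_\beta,\qquad\beta_e=0,\qquad\sum_{e'}|\beta_{e'}|=1,\qquad\delta(\alpha)\le\varepsilon\le\binom n2\delta(\alpha).$$

By (3), $f_\alpha$ has the same sign as

$$\Big\langle\frac{v_e}{|v_e|},x-x'\Big\rangle+\varepsilon H_\beta(x,x'),\qquad H_\beta=\frac{f_\beta}{|v_e|w_e}.$$

The functions $H_\beta$ are uniformly bounded on $\mathcal X^2$. As in (7), a cycle requires both $\langle v_e,X-X'\rangle$ and $\langle v_e,X'-X''\rangle$ to be $O(\varepsilon)$. Since $X$ has bounded density and bounded support, this has probability $O(\varepsilon^2)$. This proves the upper bound.

If the lower bound fails, there is a sequence of such rules with $\Gamma/\varepsilon^2\to0$. Passing to a subsequence, we may assume that $e$ is fixed and that $(\varepsilon,\beta)\to(\varepsilon_*,\beta_*)$, where $\beta_*\ne0$. Let $B\subset\mathcal O$ be a closed ball on which the density is bounded away from zero.

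If $\varepsilon_*>0$, the limit rule has at least two active edges. By Theorem 4, its cycles in the interior of $B^3$ form a nonempty open set. Fatou's lemma gives $\liminf\Gamma>0$, a contradiction.

If $\varepsilon_*=0$, apply Lemma 9 with $H=H_{\beta_*}$. The right side of (6) must vanish. By continuity,

$$H(x,x')+H(x',x'')+H(x'',x)=0$$

for all interior points of $B$ lying in a common hyperplane orthogonal to $v_e$. Near a point $x''$ of such a hyperplane, the restriction of $H$ is $s(x)-s(x')$, where $s=H(\cdot,x'')$ is smooth. So the restriction of $\theta_H$ to each hyperplane is closed; that is, $v_e\wedge d\theta_H=0$ in the interior of $B$.

Since $f_{\beta_*}$ vanishes on the diagonal, $\theta_H=\theta_{f_{\beta_*}}/(|v_e|\psi_e)$. Formula (4) now gives

$$0=v_e\wedge d\theta_H=\frac1{|v_e|\psi_e^2}\sum_{e'\ne e}(\beta_*)_{e'}\Theta_{ee'}.$$

This contradicts Proposition 14. □

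In the plane, $\theta\wedge d\theta$ is always zero and another argument is needed. We use the theorem of Ax [18]: if $g_1,\dots,g_m\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

*Proof of Theorem 7(i).* With $\varphi=(\varphi_1,\dots,\varphi_n)^\top$ we have $f_\alpha(x,x')=\varphi(x)^\top\alpha\,\varphi(x')$. If $\alpha$ has rank two, then

$$f_\alpha(x,x')=g(x)h(x')-h(x)g(x')$$

for two nonzero linear combinations $g,h$ of the $\varphi_i$. On a ball where $h$ does not vanish, $f_\alpha$ is ordered by $g/h$.

Now let $\operatorname{rank}\alpha\ge4$. For $d\ge3$, Theorem 8 gives cycles in every open set. Let $d=2$, and suppose that $f=f_\alpha$ is acyclic on an open set $U$.

The midpoints $m_e$ are distinct, so the Gaussians $\psi_e$ are linearly independent on $U$. By (4), there is $x^0\in U$ with $\theta_f(x^0)\ne0$. The zero set of $f(\cdot,x^0)$ then contains a regular analytic arc $\gamma$ in $U$, with $\gamma(0)=x^0$, along which the gradient of $f(\cdot,x^0)$ is nonzero.

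If $f(x,x')>0$ for two points of this arc, we could move them slightly so that also $f(x',x^0)>0$ and $f(x^0,x)>0$. This would be a cycle. Hence $f$ vanishes on $\gamma\times\gamma$. The space $V=\operatorname{span}\{\varphi(\gamma(t))\}$ thus satisfies $\alpha V\subset V^\perp$. It follows that $\dim V-\dim\ker\alpha\le n-\dim V$, so

$$\dim V\le n-\tfrac12\operatorname{rank}\alpha\le n-2.\tag{14}$$

Suppose first that the arc lies on a line $x^0+tu$. Up to a common factor and nonzero constants, the $\varphi_i$ restrict to the exponentials $e^{2at\langle x_i,u\rangle}$. By (a), no two of the vectors $v_e$ are parallel, so the numbers $\langle x_i,u\rangle$ take at least $n-1$ distinct values. Then $\dim V\ge n-1$, contrary to (14).

Otherwise, put

$$g_i(t)=2a\langle x_i-x_n,\gamma(t)-x^0\rangle,\qquad1\le i<n.$$

These series are linearly independent over $\mathbb Q$, since by (a) a rational relation would confine the arc to a line. They are linear combinations of two series, so they generate a field of transcendence degree at most two. On the arc, $\varphi_i/\varphi_n$ is a nonzero constant times $e^{g_i}$. By (14), the functions $1,e^{g_1},\dots,e^{g_{n-1}}$ span a space of dimension at most $n-2$, so they generate a field of transcendence degree at most $n-3$. The total transcendence degree is at most $n-1$, whereas Ax's theorem requires at least $n$. □

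*Proof of Theorem 7(ii).* Let $G_{ij}=\varphi_i(x_j)$ and $T_{ij}=\operatorname{sign}(y_i-y_j)$. The matrix $G$ is positive definite, and (1) equals

$$\frac{\|T-G\alpha G\|_F^2}{n(n-1)}+\lambda\sum_{i,j}|\alpha_{ij}|.$$

The minimizer is unique. Let $E$ be its set of active edges and $\sigma$ its matrix of signs, and let $P_E$ set all entries outside $E$ to zero. Stationarity gives

$$P_E(G^2\alpha G^2)=P_E(GTG)-\tfrac12\lambda n(n-1)\sigma.\tag{15}$$

The left side defines a positive definite operator on antisymmetric matrices supported on $E$. For fixed $E,T,\sigma$, the solution is therefore $\alpha=\alpha^0(G)-\lambda\alpha^1(G)$, where both terms are rational functions of the off-diagonal entries of $G$.

Suppose that $E$ contains two disjoint edges with union $I$. We claim that the rational function $\operatorname{Pf}_I(\alpha^0(G))$ is not identically zero.

At $G=\mathrm{Id}$ we have $\alpha^0=P_ET$. If one or three of the perfect matchings of $I$ lie in $E$, the Pfaffian there is an odd integer. In the remaining case we may relabel so that $I=\{1,2,3,4\}$, the edges $13,24,14,23$ lie in $E$, and at least one of $12,34$ does not. Up to sign, the Pfaffian is then

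$$D=\alpha^0_{13}\alpha^0_{24}-\alpha^0_{14}\alpha^0_{23}.$$

By (15), the derivative of $\alpha^0$ at the identity in a symmetric direction $J$ is $P_E(J\widetilde T+\widetilde TJ)$. Here $\widetilde T=T-2P_ET$ is antisymmetric with off-diagonal entries $\pm1$. Thus at the identity

$$\begin{aligned}D&=T_{13}T_{24}-T_{14}T_{23},\\ \partial D/\partial G_{13}&=\widetilde T_{12}T_{14}-\widetilde T_{34}T_{23},\\ \partial D/\partial G_{14}&=-\widetilde T_{12}T_{13}-\widetilde T_{34}T_{24}.\end{aligned}$$

If both derivatives vanish, then $T_{14}T_{23}=\widetilde T_{12}\widetilde T_{34}=-T_{13}T_{24}$, so $D=\pm2$. This proves the claim.

Now substitute $G_{ij}=e^{-a|x_i-x_j|^2}$ into the numerator of this rational function. Distinct monomials become exponentials of distinct quadratic forms in $(x_1,\dots,x_n)$. These are linearly independent, as one sees by restricting to a ray on which the forms differ. The numerator is therefore a nonzero analytic function of the sample, and it is almost surely nonzero.

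There are finitely many choices of $E,T,\sigma,I$. Hence, almost surely, each of the polynomials $\lambda\mapsto\operatorname{Pf}_I(\alpha^0-\lambda\alpha^1)$ has nonzero constant term and so has at most two roots. Outside the resulting finite set of $\lambda$, a minimizer with two disjoint active edges has rank at least four.

Conversely, if no two active edges are disjoint, all the Pfaffians vanish and the rank is at most two. A nonempty set of pairwise intersecting edges is a star or a triangle, so the equivalence follows from part (i). Finally, for a star with centre $i$, put $g=\sum_j\alpha_{ij}\varphi_j$. Then

$$f_\alpha(x,x')=\varphi_i(x)g(x')-g(x)\varphi_i(x'),$$

which is ordered on all of $\mathcal X$ by the score $-g/\varphi_i$. □

## References

[1] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *The Annals of Statistics*, vol. 36, pp. 844–874, 2008.

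[2] H. Chen and J. Wu, "Regularized ranking with convex losses and ℓ¹-penalty," *Abstract and Applied Analysis*, vol. 2013, Article ID 927827, 2013.

[3] G. Lei and L. Shi, "Pairwise ranking with Gaussian kernels," arXiv:2304.03185, 2023.

[4] R. Herbrich, T. Graepel, and K. Obermayer, "Large margin rank boundaries for ordinal regression," in *Advances in Large Margin Classifiers*, MIT Press, 2000.

[5] T. Pahikkala, W. Waegeman, E. Tsivtsivadze, T. Salakoski, and B. De Baets, "Learning intransitive reciprocal relations with kernel methods," *European Journal of Operational Research*, vol. 206, pp. 676–685, 2010.

[6] W. Waegeman, T. Pahikkala, A. Airola, T. Salakoski, M. Stock, and B. De Baets, "A kernel-based framework for learning graded relations from data," *IEEE Transactions on Fuzzy Systems*, vol. 20, pp. 1090–1101, 2012.

[7] S. L. Chau, J. González, and D. Sejdinovic, "Learning inconsistent preferences with Gaussian processes," in *Proceedings of AISTATS*, 2022, arXiv:2006.03847.

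[8] G. Debreu, "Smooth preferences," *Econometrica*, vol. 40, pp. 603–615, 1972.

[9] L. Hurwicz and M. K. Richter, "Ville axioms and consumer theory," *Econometrica*, vol. 47, pp. 603–619, 1979.

[10] N. Al-Najjar, "Non-transitive smooth preferences," *Journal of Economic Theory*, vol. 60, pp. 14–41, 1993.

[11] N. Schofield, "Instability of simple dynamic games," *The Review of Economic Studies*, vol. 45, pp. 575–594, 1978.

[12] P. C. Fishburn, "Transitive measurable utility," *Journal of Economic Theory*, vol. 31, pp. 293–317, 1983.

[13] G. Kalai, "A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem," *Advances in Applied Mathematics*, vol. 29, pp. 412–426, 2002.

[14] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Annals of Mathematics*, vol. 39, pp. 811–841, 1938.

[15] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

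[16] C. Bruni and G. Koch, "Identifiability of continuous mixtures of unknown Gaussian distributions," *The Annals of Probability*, vol. 13, pp. 1341–1357, 1985.

[17] L. Escauriaza, G. Seregin, and V. Šverák, "Backward uniqueness for parabolic equations," *Archive for Rational Mechanics and Analysis*, vol. 169, pp. 147–157, 2003.

[18] J. Ax, "On Schanuel's conjectures," *Annals of Mathematics*, vol. 93, pp. 252–268, 1971.
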